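\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\mumin}{\mu_{\textup{min}}}
\newcommand{\mumax}{\mu_{\textup{max}}}

\begin{document}

\title{Numerical Range Bounds for Real Tensor Optimizations\\ with Error $O((N/k)^4)$ Uniformly in the Dimension $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnston and Pipes bounded the extreme values of a matrix $B\in M_m\otimes M_n$ on real product vectors by cutting a numerical range with a line. We construct a convergent sequence of bounds of this kind. Level $k$ uses one explicit matrix, indexed by polynomials of degree at most $k$, and has relative error at most $C((m+n)/k)^4$ with an absolute constant $C$. The estimate is new even for semidefinite programming hierarchies, for which the best known errors when $m=n$ were $O(n^2/k^2)$ and $O(n^5/k^4)$. It extends to complex product vectors, to more than two tensor factors, and to forms of any fixed even degree on a sphere.
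\end{abstract}

\section{Introduction}\label{sec:intro}

For $A\in M_n(\C)$, the numerical range
\[
W(A)=\{\psi^*A\psi:\psi\in\C^n,\ \psi^*\psi=1\}
\]
is a compact convex subset of the plane whose supporting lines are found by Hermitian eigenvalue computations \cite[Chapter~1]{HJ91}. Johnston and Pipes \cite{JP23} applied it to the NP-hard problem of finding the least and greatest values, $\mumin(B)$ and $\mumax(B)$, of a real matrix $B\in M_m\otimes M_n$ on real unit product vectors. Writing $\Gamma$ for the partial transpose, their main theorem says that both values belong to
\[
W^{1+i}(B)=\{c\in\R: c(1+i)\in W(B+iB^\Gamma)\}.
\]
This interval is cheap to compute but can be much too long. For symmetric $B=B^\Gamma$ it is just the interval between the extreme eigenvalues.

In this paper we construct intervals $W_k(B)$, again sections of a numerical range, that contain $[\mumin(B),\mumax(B)]$ and overshoot it by at most
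\[
C\Big(\frac{m+n}{k}\Big)^4\big(\mumax(B)-\mumin(B)\big).
\]
The constant does not depend on $m$, $n$, $k$ or $B$. Relative accuracy $\varepsilon$ is therefore reached at level $O((m+n)\varepsilon^{-1/4})$. As consequences we obtain:
\begin{itemize}
\item a complete numerical range test for a subspace of real matrices to contain no rank-one matrix;
\item a test that recognizes every strictly positive linear map on real matrices;
\item explicit sum-of-squares certificates, and a quantum de Finetti theorem, with error $O(((m+n)/k)^4)$.
\end{itemize}

Convergent hierarchies for this problem are already known. The eigenvalue hierarchy of Lovitz and Johnston \cite{LJ23}, studied further in \cite{BL24,MC25}, has error $O(1/k)$, and the cubature method of \cite{CV24} on the sphere has error $O(1/k^2)$. With semidefinite programming, the error is $O(n^2/k^2)$ once $k$ is a large multiple of $n$ \cite{NOP09,FF21}. The rate $k^{-4}$ for semidefinite programs was found by Zhao and Gan on the torus \cite{ZG26}, and was announced for spheres and other regular sets in \cite{B+26}. The closest result to ours is that of Zeiss and Berta \cite{ZB26}, who obtain error $O((m+n)m^2n^2/k^4)\|B\|$ for a semidefinite hierarchy over complex product vectors.

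From \cite{ZG26} we take the plan of localizing with a kernel of small fourth moment and then studying a cubic Taylor polynomial. There and in \cite{ZB26}, that polynomial is completed to a sum of squares, at a cost that grows with the dimension. We avoid this step. Our positivity theorem is instead modelled on the Fefferman--Phong inequality \cite{FP78}, including its use of nonnegativity to control third derivatives by second derivatives. We also use coherent states and lowering operators in the standard way, and a dyadic splitting patterned on Bony's paraproduct \cite{Bon81}.

\subsection{Organization of Paper}

Section~\ref{sec:prelim} fixes notation and defines our matrices. Section~\ref{sec:main} contains the main results, Theorems~\ref{thm:main} and~\ref{thm:eig}, and compares them with known bounds. Applications follow in Section~\ref{sec:app} and complex matrices in Section~\ref{sec:complex}. Section~\ref{sec:multi} treats any number of factors and proves the positivity theorem on which the error estimate rests. Appendix~\ref{sec:impl} describes the computation.

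\section{Optimization over Product Vectors}\label{sec:prelim}

Let $M_n$ be the space of real $n\times n$ matrices and $|\cdot|$ the Euclidean norm. For $B\in M_m\otimes M_n$, put
\[
f_B(v,w)=(v\otimes w)^TB(v\otimes w).
\]
Then $\mumin(B)$ and $\mumax(B)$ are the extreme values of $f_B$ on $|v|=|w|=1$.

The construction is no harder in general, so we give it once. Fix $n_1,\dots,n_p\ge2$ and positive even integers $D_1,\dots,D_p$, and set
\[
N=n_1+\dots+n_p,\qquad D=D_1+\dots+D_p,
\]
where we assume $D\ge4$. Write $x=(x^{(1)},\dots,x^{(p)})\in\R^N$, and let $\Sp$ be the product of the spheres $|x^{(j)}|=1$, with its uniform probability measure. A \emph{form} is a real polynomial that is homogeneous of degree $D_j$ in $x^{(j)}$ for each $j$. The form $f_0=\prod_j|x^{(j)}|^{D_j}$ equals $1$ on $\Sp$. The bipartite problem is the case $p=2$, $D_1=D_2=2$, in which $N=m+n$, $D=4$ and $f_0=f_I$.

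\emph{Throughout, $C,C_1,C_2$ are positive constants that depend only on $D$.} The value of $C$ may change from line to line.

Fix an integer level $k\ge10D^2(N+2D)$, and put
\[
\kappa=\frac{k}{10D^2},\qquad r=N+2D,\qquad R=\frac r\kappa,\qquad \omega(\xi)=\max\Big\{0,1-\frac{|\xi|^2}{\kappa^2}\Big\}\quad(\xi\in\R^N).
\]
Thus $R\le1$ and $R\le CN/k$. Let $g$ and $g_*$ be the positive multiples of $\omega^r$ and $\omega^{r-D}$ with unit norm in $L^2(\R^N)$. Define
\[
K(x,y)=\int g(\xi)^2e^{i\xi\cdot(x-y)}\,d\xi,\qquad K_*(x,y)=\int g_*(\xi)^2e^{i\xi\cdot(x-y)}\,d\xi .
\]
Both are real power series in $|x-y|^2$ with constant term $1$. Let $J$ be the series $K^{D+1}$ truncated after the power $(|x-y|^2)^{k-D}$. For a polynomial $h$ with Hessian $h''$, define
\begin{equation}\label{eq:F}
F_h(x,y)=h\Big(\frac{x+y}2\Big)-\frac18\,(x-y)^Th''\Big(\frac{x+y}2\Big)(x-y).
\end{equation}

We identify a continuous kernel on $\Sp\times\Sp$ with its integral operator, and $\succeq$ refers to this operator. Products and powers of $K$, $K_*$, $J$ and $F_h$ are pointwise. Let $\Pi$ be the orthogonal projection onto the space $\mathcal P_k$ of polynomials of degree at most $k$ on $\Sp$, and let $\nu=\dim\mathcal P_k$. The compression of $K_*^{D+1}$ to $\mathcal P_k$ is positive semidefinite with trace at most $1$. Hence
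\[
E=\Pi\,(K_*^{D+1})\,\Pi+\Pi/\nu
\]
is positive definite on $\mathcal P_k$, and $\tr E\le2$. Rescaling an eigenbasis of $E$ gives a basis $\z=(z_1,\dots,z_\nu)^T$ of $\mathcal P_k$ with
\[
\z(x)^T\z(y)=E(x,y)/\tr E .
\]
On $\Sp\times\Sp$ we have $|x-y|^2=2p-2x\cdot y$. So for a form $f$, the kernel $JF_f$ has degree at most $k$ in each variable, and there is a unique symmetric matrix $G_k(f)\in M_\nu$ with
\begin{equation}\label{eq:G}
\z(x)^TG_k(f)\z(y)=J(x,y)F_f(x,y)\qquad(x,y\in\Sp).
\end{equation}
The map $G_k$ is linear. We abbreviate $G_k(f_B)$ to $G_k(B)$.

\begin{lemma}\label{lem:basic}
For all $x,y\in\Sp$ and every form $f$:
\begin{enumerate}
\item[(a)] $|\z(x)|=1$ and $\z(x)^TG_k(f)\z(x)=f(x)$;
\item[(b)] $|K(x,y)^{D+1}-J(x,y)|\le4^{-k}$;
\item[(c)] $\nu\le2^{k+N}$ and $\nu\le(Ck/N)^{N-p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The kernel $E$ is invariant under $O(n_1)\times\dots\times O(n_p)$, which is transitive on $\Sp$. Thus $E(x,x)=\tr E$. Also $J(x,x)=1$ and $F_f(x,x)=f(x)$.

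(b) The kernel $K^{D+1}$ is an average of $\cos(\xi\cdot(x-y))$ over $|\xi|\le(D+1)\kappa$. The argument of the cosine is at most $b=2\sqrt p\,(D+1)\kappa$ in absolute value. Since $p\le D/2$ and $D\ge4$, we have $eb\le k/4$. With $s=2(k-D)+2\ge k$, Taylor's theorem bounds the error by $b^s/s!\le(eb/s)^s\le4^{-k}$.

(c) First, $\nu\le\binom{k+N}N\le2^{k+N}$. Next, the polynomials of degree at most $k$ on the $j$th sphere have dimension at most $2\binom{k+n_j-1}{n_j-1}$. So $\nu\le2^p\binom{pk+N-p}{N-p}$, and the second bound follows from $N-p\ge N/2\ge p$.
\end{proof}

\section{Main Results}\label{sec:main}

For $B\in M_m\otimes M_n$ and $k\ge160(m+n+8)$, define
\begin{equation}\label{eq:Wk}
W_k(B)=\big\{c\in\R: c+i\in W\big(G_k(B)+iG_k(I)\big)\big\}.
\end{equation}
By Lemma~\ref{lem:basic}(a), this set contains every value of $f_B$ on $\Sp$. It is a compact interval, and we call its endpoints $W_k^{\min}(B)$ and $W_k^{\max}(B)$.

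\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $m,n\ge2$, $k\ge160(m+n+8)$ and $B\in M_m\otimes M_n$, and put
\[
\delta=C\Big(\frac{m+n}k\Big)^4\big(\mumax(B)-\mumin(B)\big).
\]
Then
\[
\mumin(B)-\delta\le W_k^{\min}(B)\le\mumin(B)
\quad\text{and}\quad
\mumax(B)\le W_k^{\max}(B)\le\mumax(B)+\delta .
\]
\end{theorem}

The proof uses the following fact, which is Theorem~\ref{thm:pos} in Section~\ref{sec:multi}:
\begin{equation}\label{eq:pos}
f\ge0\text{ on }\Sp\quad\Longrightarrow\quad G_k(f)\succeq-C(N/k)^4\big(\max\nolimits_{\Sp}f\big)I .
\end{equation}

\begin{proof}
We have already seen that $\mumin(B),\mumax(B)\in W_k(B)$. Let $c\in W_k(B)$. There is a unit vector $\psi$ with $\psi^*G_k(B)\psi=c$ and $\psi^*G_k(I)\psi=1$. The form $f=f_B-\mumin(B)f_I$ is nonnegative on $\Sp$ and has maximum $\mumax(B)-\mumin(B)$. By linearity and \eqref{eq:pos},
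\[
c-\mumin(B)=\psi^*G_k(f)\psi\ge-\delta .
\]
The form $\mumax(B)f_I-f_B$ gives $c\le\mumax(B)+\delta$ in the same way.
\end{proof}

Like the endpoints of $W^{1+i}(B)$, those of $W_k(B)$ are optimal values in a one-parameter family of eigenvalue bounds.

\begin{theorem}\label{thm:eig}
Let $G_{k,t}=G_k(B)+t(I-G_k(I))$. Then
\[
W_k^{\min}(B)=\sup_{t\in\R}\lambda_{\min}(G_{k,t})\quad\text{and}\quad W_k^{\max}(B)=\inf_{t\in\R}\lambda_{\max}(G_{k,t}).
\]
\end{theorem}

\begin{proof}
The number $\lambda_{\min}(G_{k,t})$ is the minimum of $a+t(1-b)$ over the points $a+ib$ of the numerical range in \eqref{eq:Wk}. That set is compact and convex, so the minimax theorem lets us take the supremum over $t$ first. This supremum is $a$ if $b=1$ and $+\infty$ otherwise. The second formula follows by replacing $B$ with $-B$.
\end{proof}

\begin{remark}
The intervals $W_k(B)$ need not be nested. Intersecting them with one another and with $W^{1+i}(B)$ gives a decreasing sequence that starts from the bound of \cite{JP23} and satisfies the same estimate.
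\end{remark}

\subsection{Comparison with Known Bounds}\label{sec:compare}

Take $m=n$. Up to absolute constants, the levels that guarantee error $\varepsilon$ are as follows.
\begin{center}
\begin{tabular}{llll}
Source & Computation & Level & Error measured against\\\hline
\cite{FF21} & semidefinite program & $n\,\varepsilon^{-1/2}$ & $\mumax-\mumin$\\
\cite{ZB26} (over $\C$) & semidefinite program & $n^{5/4}\varepsilon^{-1/4}$ & $\|B\|$\\
Theorem~\ref{thm:main} & numerical range & $n\,\varepsilon^{-1/4}$ & $\mumax-\mumin$
\end{tabular}
\end{center}
Since $\mumax-\mumin\le2\|B\|$, our normalization is the stronger one. By Lemma~\ref{lem:basic}(c), our matrices have size at most $(C/\varepsilon)^{(m+n-2)/4}$. At fixed $\varepsilon$ this is $2^{O(n)}$, whereas level $n^{5/4}$ requires size $n^{\Theta(n)}$. The exponent $4$ cannot be raised for any method that yields sum-of-squares certificates of degree $2k$, as ours does; see Remark~\ref{rem:sharp}.

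The next example shows that a new analysis of the hierarchy of \cite{LJ23} could not give this rate.

\begin{example}
Let $B=\sigma_x\otimes\sigma_x+\sigma_z\otimes\sigma_z$, where $\sigma_x,\sigma_z$ are the real Pauli matrices. For unit vectors at angles $\alpha$ and $\beta$ we have $f_B=\cos(2\alpha-2\beta)$, so $\mumax(B)=1$. Since $B=B^\Gamma$, the upper endpoint of $W^{1+i}(B)$ is $\lambda_{\max}(B)=2$.

Level $k$ of \cite{LJ23} is the largest eigenvalue of $B$, acting on the first copy of each factor, compressed to $S^k(\R^2)\otimes S^k(\R^2)$. Let $s_0=e_1^{\otimes k}$, and let $s_1$ be the normalized symmetrization of $e_2\otimes e_1^{\otimes(k-1)}$. On the span of $s_0\otimes s_0$ and $s_1\otimes s_1$ the compression is
\[
\begin{bmatrix}1&1/k\\1/k&(1-2/k)^2\end{bmatrix}.
\]
That bound is therefore at least $1+(\sqrt5-2)/k$, while $W_k^{\max}(B)=1+O(k^{-4})$.
\end{example}

Our result has limits. The constant $C$ is large, and we report no numerical experiments. We do not prove that the factor $(m+n)^4$ is optimal. The theorem says nothing at levels below a multiple of $m+n$, where the complex estimate of \cite{JWX26} applies. The bound of \cite{ZB26} allows unequal levels and can be smaller when $m$ and $n$ are very different.

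For two factors, the gain is in the level of the certificate and not in running time, since a net on the smaller sphere needs only $(C/\varepsilon)^{(\min\{m,n\}-1)/2}$ eigenvalue computations. For one sphere, or for three or more factors of equal dimension, our size exponent $(N-p)/4$ is smaller than that of the corresponding net.

\section{Some Applications}\label{sec:app}

\subsection{Application to Rank-One-Avoiding Matrix Subspaces}

Let $\mathcal S$ be a nonzero subspace of real $m\times n$ matrices, and let $P_{\mathcal S}$ be the orthogonal projection onto its vectorization. Let $d(\mathcal S)$ be the largest operator norm of a matrix in $\mathcal S$ with Frobenius norm $1$. Then $\mathcal S$ avoids rank-one matrices exactly when $d(\mathcal S)<1$, and $d(\mathcal S)^2=\mumax(P_{\mathcal S})$ \cite[Section~4.1]{JP23}. Since $0\le f_{P_{\mathcal S}}\le1$ on $\Sp$, Theorem~\ref{thm:main} gives a test that is both necessary and sufficient.

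\begin{corollary}
The subspace $\mathcal S$ contains no rank-one matrix if and only if $W_k^{\max}(P_{\mathcal S})<1$ for some $k$. If $d(\mathcal S)^2\le1-\varepsilon$, every $k\ge C(m+n)\varepsilon^{-1/4}$ works.
\end{corollary}

\subsection{Application to Positive Linear Maps and Biquadratic Forms}

A transpose-preserving map $\Phi:M_m\to M_n$ with Choi matrix $C_\Phi$ is positive exactly when $\mumin(C_\Phi)\ge0$ \cite[Theorem~4]{JP23}. So $W_k^{\min}(C_\Phi)\ge0$ certifies positivity. If $\mumin(C_\Phi)\ge\varepsilon\,\mumax(C_\Phi)>0$, this test succeeds for all $k\ge C(m+n)\varepsilon^{-1/4}$. Unlike the test in \cite{JP23}, it does not require $f_{C_\Phi}$ to be a sum of squares.

For biquadratic forms we obtain the following certificate.

\begin{corollary}\label{cor:sos}
Suppose that $0\le f_B\le1$ on $\Sp$ and $k\ge160(m+n+8)$. Put $\eta=C((m+n)/k)^4$. Then $f_B+\eta$ agrees on $\Sp$ with a sum of squares of polynomials that are homogeneous of degree $k$ in each of $v$ and $w$.
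\end{corollary}

\begin{proof}
On $\Sp$ we have $f_B+\eta=\z^T(G_k(B)+\eta I)\z$, and the matrix is positive semidefinite by \eqref{eq:pos}. This is a sum of squares of polynomials $s$ of degree at most $k$. Averaging over $v\mapsto\pm v$ and $w\mapsto\pm w$, we may assume that each $s$ has a definite parity in each variable. If its parity in $v$ differs from that of $k$, replace $s^2$ by $\sum_j(v_js)^2$, and do the same for $w$. Finally, homogenize using powers of $|v|^2$ and $|w|^2$.
\end{proof}

\section{Generalization to Complex Matrices}\label{sec:complex}

Let $B\in M_m(\C)\otimes M_n(\C)$ be Hermitian. Then $f_B(v,w)=(v\otimes w)^*B(v\otimes w)$ is a real biquadratic form on $\R^{2m}\times\R^{2n}$. Theorem~\ref{thm:main} therefore applies to its extreme values $\mumin^\C(B)$ and $\mumax^\C(B)$, with $N=2(m+n)$. In contrast with \cite[Section~5]{JP23}, the matrix need not be real or invariant under $\Gamma$.

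\subsection{Application to Separability}

Consider the states on $\C^m\otimes\C^n$ that have a Bose-symmetric extension to $k$ copies of each party with all partial transposes positive semidefinite. Let $\Delta_k$ be the largest trace-norm distance from such a state to the separable states. By \cite[Corollary~2]{ZB26}, $\Delta_k$ is the least $\eta$ with the following property. For every Hermitian $B$ with $\|B\|\le1$, the function $\mumax^\C(B)+\eta-f_B$ agrees on $\Sp$ with a sum of squares of real polynomials, homogeneous of degree $k$ in each party.

\begin{corollary}
There is an absolute constant $C$ such that $\Delta_k\le C((m+n)/k)^4$ for all $m,n\ge2$ and $k\ge1$.
\end{corollary}

\begin{proof}
For $k\ge160(2m+2n+8)$, apply Corollary~\ref{cor:sos} to $(\mumax^\C(B)f_I-f_B)/2$. For smaller $k$, use $\Delta_k\le2$.
\end{proof}

\begin{remark}\label{rem:sharp}
Zeiss and Berta also show that $\Delta_k$ has order exactly $k^{-4}$ for fixed $m,n\ge3$. Hence the exponent in \eqref{eq:pos} and in Corollary~\ref{cor:sos} is optimal, already on $\R^6\times\R^6$. It is also optimal in Theorem~\ref{thm:main}, since each eigenvalue bound in Theorem~\ref{thm:eig} gives a certificate of the same kind.
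\end{remark}

\section{Multipartite Generalization}\label{sec:multi}

We return to the general setting of Section~\ref{sec:prelim}. For a form $f$, let
\[
W_k(f)=\{c\in\R:c+i\in W(G_k(f)+iG_k(f_0))\}.
\]
Taking all $D_j=2$ gives the optimization of $B\in M_{n_1}\otimes\dots\otimes M_{n_p}$ over product vectors. Taking $p=1$ gives polynomial optimization on a sphere. An ordinary numerical range suffices in every case, whereas \cite[Section~6]{JP23} uses a joint numerical range.

\begin{theorem}\label{thm:pos}
Let $k\ge10D^2(N+2D)$. If $f$ is a form with $0\le f\le1$ on $\Sp$, then
\[
G_k(f)\succeq-C(N/k)^4I,
\]
where $C$ depends only on $D$. Consequently, for every form $f$, the interval $W_k(f)$ contains $[\min_\Sp f,\max_\Sp f]$ and exceeds it at each end by at most $C(N/k)^4(\max_\Sp f-\min_\Sp f)$.
\end{theorem}

The second statement follows from the first exactly as in the proof of Theorem~\ref{thm:main}. We prove the first through three lemmas. From now on $f$ is fixed with $0\le f\le1$ on $\Sp$, so that
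\begin{equation}\label{eq:fbound}
0\le f(x)\le|x|^D\qquad(x\in\R^N).
\end{equation}

\subsection{Cubic Polynomials}

If $S$ is a homogeneous polynomial, we use the same letter for its symmetric multilinear form. We write $\|S\|$ for the maximum of the absolute value of that form on unit vectors. By polarization, this is comparable to $\max_{|u|=1}|S(u)|$, with constants that depend only on the degree.

\begin{lemma}\label{lem:cubic}
Let $S_j$ be homogeneous of degree $j$ on $\R^N$, and suppose that
\[
S_0+S_1(u)+S_2(u)+S_3(u)+C|u|^4\ge0\quad\text{for all }u.
\]
Let $\sigma>0$ satisfy $\sigma^4\ge S_0$. Then there are a symmetric matrix $A\succeq\sigma I$ and a linear map $Q:\R^N\to M_N$ such that
\[
S_2(u)=|Au|^2-C_1\sigma^2|u|^2,\qquad S_3(u)=(Au)\cdot Q(u)u,
\]
and
\begin{equation}\label{eq:Q}
|Q(c)b|\le C_2|c|\sum_{j\ge0}|b_j|\qquad(b,c\in\R^N).
\end{equation}
Here $b_j$ is the component of $b$ in the spectral subspace $V_j$ of $A$ for the interval $[2^j\sigma,2^{j+1}\sigma)$.
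\end{lemma}

\begin{proof}
The hypothesis at $u$ and at $-u$ gives
\begin{equation}\label{eq:evenodd}
|S_1(u)+S_3(u)|\le\sigma^4+S_2(u)+C|u|^4 .
\end{equation}
Taking $|u|=\sigma$ shows that $S_2(u)\ge-C\sigma^2|u|^2$ for all $u$. So for a suitable $C_1$, the first identity defines a matrix $A\succeq\sigma I$.

Since $6S_3(u)=(S_1+S_3)(2u)-2(S_1+S_3)(u)$, inequality \eqref{eq:evenodd} yields
\[
|S_3(u)|\le C(\sigma^4+|Au|^2+|u|^4).
\]
For a unit vector $e$, substitute $u=|Ae|e$ and use $|Ae|\ge\sigma$. This gives $|S_3(e)|\le C|Ae|$. By polarization,
\begin{equation}\label{eq:tri}
|S_3(a,b,c)|\le C\max\{|Aa|,|Ab|,|Ac|\}\qquad\text{for unit vectors }a,b,c.
\end{equation}

Write $a_{>j}=\sum_{l>j}a_l$ and $c_{<j}=\sum_{l<j}c_l$, and define
\[
T(a,b,c)=\sum_j\Big[6S_3(a_{>j},b_j,c_{<j})+3S_3(a_j,b_j,c_{<j})+3S_3(a_{>j},b_j,c_j)+S_3(a_j,b_j,c_j)\Big].
\]
Expanding $S_3(u,u,u)$ in components and sorting the terms by their middle index shows that $T(u,u,u)=S_3(u)$.

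In the $j$th summand, $A$ stretches the first argument by at least $2^j\sigma$ and the other two by at most $2^{j+1}\sigma$. So \eqref{eq:tri} bounds that summand by $C|Aa||b_j||c|$. Defining $Q$ by $T(a,b,c)=(Aa)\cdot Q(c)b$ proves the lemma.
\end{proof}

\subsection{A Local Inequality}

We work in complex $L^2(\R^N)$, with inner product conjugate-linear in the first argument. Let
\[
\phi_x(\xi)=g(\xi)e^{i\xi\cdot x},\qquad\text{so that}\qquad\langle\phi_x,\phi_y\rangle=K(x,y).
\]
Let $X=-i\nabla_\xi$. On the ball $|\xi|<\kappa$, define the multiplication operators
\[
Y=\nabla\log g,\qquad H=-\nabla^2\log g,\qquad U=2R/\omega .
\]
Explicitly, $Y=-2r\xi/(\kappa^2\omega)$ and $H=2rI/(\kappa^2\omega)+4r\xi\xi^T/(\kappa^4\omega^2)$. Since $r\ge N$, we have pointwise
\begin{equation}\label{eq:YH}
|Y|\le U,\qquad 0\preceq H\preceq(U^2/N)I .
\end{equation}
The function $g$ vanishes to order $r>2D$ on the boundary of the ball. Hence all moments used below are finite, and integration by parts produces no boundary terms.

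Differentiation gives $(X+iY)\phi_x=x\phi_x$. The components of $X$ and $Y$ are symmetric operators, so
\begin{equation}\label{eq:unbiased}
\langle\phi_x,X\phi_y\rangle=\frac{x+y}2K(x,y),\qquad\langle\phi_x,Y\phi_y\rangle=\frac{i(x-y)}2K(x,y).
\end{equation}
The commutator of the $a$th component of $X$ with the $b$th component of $Y$ is $iH_{ab}$. Therefore, for a real matrix $M$, a point $\bar x\in\R^N$ and $\psi$ in the span of the $\phi_x$,
\begin{equation}\label{eq:ccr}
\|M(X-\bar x)\psi\|^2+\|MY\psi\|^2=\|M(X-\bar x+iY)\psi\|^2+\langle\psi,\tr(MHM^T)\psi\rangle .
\end{equation}
Here the squared norm of a vector of functions is the sum of their squared norms.

On a tensor power of $L^2(\R^N)$, a subscript indicates the factor on which an operator acts. Suppose that on each factor we choose either $X$, or $Y$ and $U$. All the chosen operators become multiplication operators after a Fourier transform in the factors where $X$ was chosen. In a unit vector they thus have a joint probability distribution, to which H\"older's inequality applies. This is how we avoid factors of $N$.

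\begin{lemma}\label{lem:local}
For finitely many $x_l\in\Sp$ and $\alpha_l\in\R$, put
\[
\Psi=\sum_l\alpha_l\phi_{x_l}^{\otimes D},\qquad\E(h)=\sum_{l,l'}\alpha_l\alpha_{l'}K(x_l,x_{l'})^DF_h(x_l,x_{l'}).
\]
Then for every $z\in\R^N$,
\[
\E(f)\ge-CR^4\Big(\|\Psi\|^2+R^{-2D}\big\||X_1-z|^D\Psi\big\|^2+R^{-2D}\big\|U_1^D\Psi\big\|^2\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: moments.} Write $\langle Z\rangle=\langle\Psi,Z\Psi\rangle$. Fix $\bar x\in\R^N$, and put $\tilde X=X-\bar x$ and $L=\tilde X+iY$. If $S$ is homogeneous of degree $j\le D$, then \eqref{eq:F} and \eqref{eq:unbiased} give
\begin{equation}\label{eq:moments}
\E\big(S(\cdot-\bar x)\big)=\big\langle S(\tilde X_1,\dots,\tilde X_j)\big\rangle+\binom j2\big\langle S(Y_1,Y_2,\tilde X_3,\dots,\tilde X_j)\big\rangle .
\end{equation}
We shorten the left side to $\E[S]$. In particular $\E(f)=0$ if $\Psi=0$, so we may assume that $\|\Psi\|=1$. Choose $\bar x=\langle X_1\rangle$, and define $\varrho>0$ by
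\[
\varrho^{2D}=\big\langle|X_1-z|^{2D}\big\rangle+\big\langle U_1^{2D}\big\rangle .
\]
Since $R\le1$, we have $\varrho^4+\varrho^D\le2R^4(1+(\varrho/R)^{2D})$. It is thus enough to prove that $\E(f)\ge-C(\varrho^4+\varrho^D)$.

The vector $\Psi$ is invariant under permutations of the factors, and $|\bar x-z|\le\varrho$. So on every factor, each of $|\tilde X|$, $|Y|$ and $U$ has $L^{2D}$ norm at most $2\varrho$. By \eqref{eq:moments} and H\"older's inequality,
\begin{equation}\label{eq:holder}
|\E[S]|\le C\|S\|\varrho^j .
\end{equation}
Linear $S$ have $\E[S]=0$. For $S(u)=|Mu|^2$, the kernel \eqref{eq:F} of $S(\cdot-\bar x)$ is $M(x-\bar x)\cdot M(y-\bar x)$. As $L\phi_x=(x-\bar x)\phi_x$, it follows that
\begin{equation}\label{eq:quad}
\E\big[|Mu|^2\big]=\|ML_1\Psi\|^2=\|ML_2\Psi\|^2 .
\end{equation}
These two facts give $\E(|x|^2)\ge|\bar x|^2$. On the other hand, the kernel of $|x|^2$ equals $p-|x-y|^2/2$ on $\Sp\times\Sp$. Thus $\E(|x|^2)=p+2\langle Y_1\cdot Y_2\rangle$, and so $|\bar x|\le C(1+\varrho)$.

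\emph{Step 2: reduction to the cubic term.} Expand $f(\bar x+u)=\sum_{j=0}^DS_j(u)$. By \eqref{eq:fbound}, $\|S_j\|\le C(1+\varrho)^{D-j}$. If $\varrho\ge1$, then \eqref{eq:holder} gives $|\E(f)|\le C\varrho^D$, and we are done.

Assume that $\varrho<1$. Then $\|S_j\|\le C$ for all $j$, and
\[
\E(f)\ge S_0+\E[S_2]+\E[S_3]-C\varrho^4 .
\]
The hypothesis of Lemma~\ref{lem:cubic} holds: for $|u|\le1$ because $f\ge0$, and for $|u|\ge1$ because the $\|S_j\|$ are bounded. Apply that lemma with $\sigma=\varrho+S_0^{1/4}$, and put $\beta=\|AL_1\Psi\|$. By \eqref{eq:holder} and \eqref{eq:quad},
\[
S_0+\E[S_2]\ge S_0+\beta^2-C\sigma^2\varrho^2\ge\beta^2-C\varrho^4 .
\]
The last step uses $\sigma^2\le2\varrho^2+2\sqrt{S_0}$ and $S_0-C\varrho^2\sqrt{S_0}\ge-C^2\varrho^4/4$. It remains to show that
\begin{equation}\label{eq:goal}
|\E[S_3]|\le\beta^2+C\varrho^4 .
\end{equation}

\emph{Step 3: the cubic term.} By \eqref{eq:moments}, $\E[S_3]$ is the pairing of $S_3$ with the tensor
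\[
\big\langle\tilde X_1\otimes\tilde X_2\otimes\tilde X_3+\tilde X_1\otimes Y_2\otimes Y_3+Y_1\otimes\tilde X_2\otimes Y_3+Y_1\otimes Y_2\otimes\tilde X_3\big\rangle .
\]
This tensor is symmetric because $\Psi$ is. We may therefore replace $S_3$ by the trilinear form $(Aa)\cdot Q(c)b$, which has the same symmetrization. So $\E[S_3]$ is a sum of four real terms
\[
\big\langle(AZ_1)\cdot Q(Z_3)Z_2\big\rangle,\qquad Z_j\in\{\tilde X_j,Y_j\}.
\]
Up to sign, each is the real or imaginary part of $\langle AL_1\Psi,Q(Z_3)Z_2\Psi\rangle$. Its absolute value is thus at most $\beta\|Q(Z_3)Z_2\Psi\|$. We claim that
\begin{equation}\label{eq:claim}
\|Q(Z_3)Z_2\Psi\|\le\beta/8+C\varrho^2 .
\end{equation}
The claim gives $|\E[S_3]|\le\beta^2/2+C\beta\varrho^2$, which implies \eqref{eq:goal}.

For $c\in\R^N$, let $\ell=\ell(c)$ be the least nonnegative integer with $2^\ell\sigma\ge16C_2|c|$. Then $\ell\le16C_2|c|/\varrho$. Split $Q(c)=Q'(c)+Q''(c)$, where
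\[
Q'(c)b=Q(c)\sum_{j<\ell}b_j,\qquad Q''(c)b=Q(c)\sum_{j\ge\ell}b_j .
\]
By \eqref{eq:Q} and the Cauchy--Schwarz inequality, $|Q'(c)b|^2\le C_2^2\,\ell\,|c|^2|b|^2$. Since $5\le2D$, we get
\begin{equation}\label{eq:soft}
\|Q'(Z_3)Z_2\Psi\|^2\le C\varrho^{-1}\big\langle|Z_3|^3|Z_2|^2\big\rangle\le C\varrho^4 .
\end{equation}

For $Q''$ we have two estimates. First, $|b_j|\le|Ab|/(2^j\sigma)$, so \eqref{eq:Q} gives
\[
|Q''(c)b|\le\frac{2C_2|c|}{2^\ell\sigma}|Ab|\le\frac18|Ab|,\qquad\text{that is,}\qquad Q''(c)^TQ''(c)\preceq A^2/64 .
\]
Second, each vector in an orthonormal eigenbasis of $A$ lies in a single $V_j$. So \eqref{eq:Q} also gives $\tr(Q''(c)^TQ''(c))\le NC_2^2|c|^2$. By \eqref{eq:YH},
\[
\tr\big(Q''(c)HQ''(c)^T\big)\le C_2^2|c|^2U^2 .
\]
Now diagonalize $Z_3$. For each of its values $c$, apply \eqref{eq:ccr} on the second factor with $M=Q''(c)$, and then integrate over the other factors. For either choice of $Z_2$, this yields
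\begin{equation}\label{eq:stiff}
\|Q''(Z_3)Z_2\Psi\|^2\le\frac1{64}\|AL_2\Psi\|^2+C_2^2\big\langle|Z_3|^2U_2^2\big\rangle\le\frac{\beta^2}{64}+C\varrho^4 .
\end{equation}
Inequalities \eqref{eq:soft} and \eqref{eq:stiff} prove \eqref{eq:claim}.
\end{proof}

\subsection{Proof of the Positivity Theorem}

We next average the local inequality over $z$, using one more tensor factor.

\begin{lemma}\label{lem:global}
As kernels on $\Sp\times\Sp$, we have $K^{D+1}F_f+CR^4K_*^{D+1}\succeq0$.
\end{lemma}

\begin{proof}
Take finitely many $x_l\in\Sp$ and $\alpha_l\in\R$. Let
\[
\Theta=\sum_l\alpha_l\phi_{x_l}^{\otimes(D+1)},
\]
with the factors numbered $0,\dots,D$. The unitary Fourier transform $\chi$ of $g$ is real, and the transform of $\phi_x$ is $z\mapsto\chi(z-x)$. In particular,
\[
\int\chi(z-x)\chi(z-y)\,dz=K(x,y).
\]
Transforming factor $0$ turns $X_0$ into multiplication by $z$, and turns $\Theta$ into
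\[
z\mapsto\sum_l\alpha_l\chi(z-x_l)\phi_{x_l}^{\otimes D}.
\]
Apply Lemma~\ref{lem:local} with the coefficients $\alpha_l\chi(z-x_l)$, and integrate over $z$. The result is
\begin{equation}\label{eq:avg}
\sum_{l,l'}\alpha_l\alpha_{l'}(K^{D+1}F_f)(x_l,x_{l'})\ge-CR^4\Big(\|\Theta\|^2+R^{-2D}\big\||X_1-X_0|^D\Theta\big\|^2+R^{-2D}\big\|U_1^D\Theta\big\|^2\Big).
\end{equation}

To bound the right side, write
\[
\Theta=h(\xi_0+\dots+\xi_D)\prod_{j=0}^Dg(\xi_j),\qquad h(\xi)=\sum_l\alpha_le^{i\xi\cdot x_l},
\]
and put $\omega_j=\omega(\xi_j)$. The operator $|X_1-X_0|^2$ equals $-\partial\cdot\partial$, where $\partial=\nabla_{\xi_1}-\nabla_{\xi_0}$. It commutes with multiplication by $h(\xi_0+\dots+\xi_D)$. We claim that
\begin{equation}\label{eq:deriv}
\big|(\partial\cdot\partial)^{D/2}(\omega_0^r\omega_1^r)\big|\le CR^D\omega_0^{r-D}\omega_1^{r-D}.
\end{equation}
By scaling, it suffices to check this with $\kappa=1$ and with $r$ in place of $R$. Put $\tau=\xi_0\cdot\xi_1$. On the support,
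\[
\partial\omega_0=2\xi_0,\qquad\partial\omega_1=-2\xi_1,\qquad\partial\tau=\xi_0-\xi_1,
\]
and $\partial\cdot\partial$ sends each of $\omega_0,\omega_1,\tau$ to $-2N$. The inner products of $\xi_0$ and $\xi_1$ are $1-\omega_0$, $1-\omega_1$ and $\tau$. Consider a monomial in $\omega_0,\omega_1,\tau$ with exponents at most $Cr$. Its image under $\partial\cdot\partial$ is a sum of boundedly many monomials, with coefficients $O(r^2)$ and with each exponent changed by at most $2$. All three variables have absolute value at most $1$, so $D/2$ iterations prove \eqref{eq:deriv}.

Next, $\int\omega^{j-1}\big/\int\omega^j=1+N/(2j)$, which is at most $5/4$ for $j\ge2N$. Comparing the normalizations of $g$ and $g_*$ gives
\[
g\le\omega^{-D}g\le(5/4)^Dg_*\qquad\text{on the ball }|\xi|<\kappa .
\]
Together with \eqref{eq:deriv} and $U=2R/\omega$, this bounds each of the three terms in parentheses in \eqref{eq:avg} by
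\[
C\int|h(\xi_0+\dots+\xi_D)|^2\prod_{j=0}^Dg_*(\xi_j)^2\,d\xi_j=C\sum_{l,l'}\alpha_l\alpha_{l'}K_*(x_l,x_{l'})^{D+1}.
\]
The kernel in the lemma is therefore positive semidefinite on every finite subset of $\Sp$. Being continuous, it defines a positive semidefinite operator.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
By \eqref{eq:fbound} and polarization, $|F_f|\le C$ on $\Sp\times\Sp$. By Lemma~\ref{lem:basic}(b), the operators $JF_f$ and $K^{D+1}F_f$ then differ in norm by at most $C4^{-k}$. The operator $JF_f$ equals its own compression to $\mathcal P_k$. Compressing the inequality of Lemma~\ref{lem:global} therefore gives
\[
JF_f\succeq-CR^4\,\Pi(K_*^{D+1})\Pi-C4^{-k}\Pi .
\]
Since $k\ge2N$ and $R\ge1/k$, Lemma~\ref{lem:basic}(c) shows that $4^{-k}\nu\le2^{-k/2}\le CR^4$. Hence $JF_f\succeq-CR^4E$.

By \eqref{eq:G} and $\tr E\le2$, the kernel $\z(x)^T\big(G_k(f)+2CR^4I\big)\z(y)$ is positive semidefinite. The entries of $\z$ are linearly independent, so $G_k(f)\succeq-2CR^4I$. Finally, $R\le CN/k$.
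\end{proof}

\appendix
\section{Implementation of Theorem~\ref{thm:main}}\label{sec:impl}

The kernel $K$ is given by the Bessel series
\[
K(x,y)=\sum_{j\ge0}\frac{(-\kappa^2|x-y|^2/4)^j}{j!\,(N/2+2r+1)_j},
\]
where $(a)_j$ is the rising factorial. The series for $K_*$ has $r-D$ in place of $r$. By rotation invariance, $J$ and $E$ are diagonal in a basis of products of spherical harmonics, and neither depends on $B$.

Expanding $F_f$ in monomials expresses $G_k(f)$ as a sum of products of diagonal matrices and matrices of multiplication by monomials of degree at most $D$. It is therefore block banded with respect to the harmonic degrees.

By Theorem~\ref{thm:eig}, each endpoint of $W_k(B)$ is the optimum of a concave or convex function of one real variable $t$. Each evaluation is one extreme eigenvalue computation, and every $t$ gives a valid bound, so the search can be stopped at any time.

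\end{document}
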